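Claude

*Autonomous unpublished manuscript*

Research Article

# On the Existence of Equilibrium Problems and Monotone Mappings with Prescribed Curl

A bifunction with convex lower semicontinuous sections that satisfies the three-point inequality of Huang, Lan, and Teo has a bounded curl. We ask which curls occur. In finite dimensions all bounded curls do: every locally bounded closed two-form on $\mathbb R^n$ is the curl of a monotone mapping, although it need not be the curl of a locally Lipschitz one. In every infinite-dimensional Banach space, some bounded curl does not occur. In the plane, a monotone mapping with curl $\omega$ and values in a convex body $E$ exists if and only if $\int\omega^2\le4\operatorname{area}(E)$. For $n\ge3$, local boundedness cannot be relaxed to local $p$-integrability for any finite $p$.

## 1. Introduction

Consider a real Banach space $X$, a convex set $K\subset X$, and a bifunction $f$ vanishing on the diagonal. The equilibrium problem of Blum and Oettli [1] asks for $\hat x\in K$ with

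$$f(\hat x,y)\ge0,\quad\forall y\in K.\tag{1.1}$$

Huang, Lan, and Teo [2] approach (1.1) through a sequence of auxiliary problems. They derive convergence from the inequality

$$f(x,y)-f(x,z)-f(z,y)\ge a\|x-y\|^2+b\|x-z\|^2+c\|x-y\|\,\|x-z\|,\tag{1.2}$$

where $a\le0$, $b>0$, and $c\in\mathbb R$. Three special cases show what its left side measures.

(1) If $f(x,y)=m(y)-m(x)$, then (1.1) is a minimization problem and the left side vanishes.

(2) If $f(x,y)=\langle F(x),y-x\rangle+m(y)-m(x)$, then (1.1) is a mixed variational inequality. Here (1.2) holds whenever $F$ is Lipschitz and strongly monotone, whatever $m$ is.

(3) Replacing $y-x$ in (2) by $\eta(y,x)=\gamma(y)-\gamma(x)$, with $\gamma$ Lipschitz, gives the mixed variational-like inequalities of [2, Theorem 3.5]. Again $m$ drops out of (1.2).

Now sum $f(x_{i-1},x_i)$ around a closed polygon that is divided more and more finely. The limit, which we call the *circulation* of $f$, is $0$ in case (1) and $\oint\langle F,dx\rangle$ in case (2). Its density per unit area is the *curl*. Inequality (1.2) forces the curl to be bounded. It also forces $f$ to be monotone, which could be a further restriction. This suggests the following question.

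*Is every bounded curl the curl of a convex equilibrium problem satisfying (1.2)?*

*Remark 1.1.* Theorem 3.2 of [2] takes $f(x,\cdot)$ affine and imposes (1.2) along the iterates. In the applications there, $f(x,\cdot)$ contains a convex term and (1.2) is checked for all $x,y,z$. We use convex sections and require (1.2) for all triples.

A related three-point condition was introduced by Mastroeni [3], and the passage from bifunctions to monotone mappings is studied in [4]. Through this passage, our question becomes whether a vector field with bounded curl can be made monotone by adding a gradient. Asplund's decomposition (see [5], and [6] for a recent algorithmic use) goes the other way: it removes a gradient from a mapping already known to be monotone.

A Lipschitz field becomes monotone after adding a multiple of the identity. By Schauder theory, this settles locally the case of a Hölder continuous curl in $\mathbb R^n$. The argument breaks down for bounded curls. Preiss [7] and McMullen [8] showed that a bounded function on the plane need not be the divergence, or equivalently the curl, of a Lipschitz field. This is dual to Ornstein's non-inequality [9], and Takáč [10] has extended it to sums of Jacobians. On the positive side, Bourgain and Brezis [11] obtain bounded solutions for planar $L^2$ data, with no monotonicity.

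We prove that the answer to the question is yes exactly when $\dim X<\infty$ (Theorems 3.2 and 3.5). We also find all curls of planar monotone mappings, with the exact size of the range that they require (Theorem 3.3), and all exponents $p$ for which the $L^p$ version holds (Theorem 3.4).

The proofs use several known ideas. These are Perron's method and the Aleksandrov–Jensen volume estimate (see [12]), a base point chosen as in Aubry–Mather theory [13], Minty's parametrization (see [14]), and the Hilbert matrix as used in [15]. The necessity half of Theorem 3.3 is an easy case of the Jacobian estimates for monotone mappings in [14]. The sufficiency half has an analogue in Buchdahl's positivity criterion for compact complex surfaces [16].

## 2. Preliminaries

In $\mathbb R^n$, we write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B_R$ for the closed ball of radius $R$ about $0$, and $\operatorname{vol}$ for Lebesgue measure. A convex body is a compact convex set with interior. A subscript $\varepsilon$ denotes convolution with a standard mollifier.

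*Definition 2.1.* A mapping $T:X\to X^*$ is *$\mu$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$. It is *monotone* if this holds with $\mu=0$. A *field* is a mapping $F:X\to X^*$ that is continuous or monotone. For a field, put

$$I_F(x,y)=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt,\qquad C_F(x,y,z)=I_F(x,y)+I_F(y,z)+I_F(z,x).\tag{2.1}$$

Let $\operatorname{rot}F$ be the least $\Lambda\in[0,\infty]$ such that $|C_F(x,y,z)|\le\Lambda\|y-x\|\|z-x\|$ for all $x,y,z$. We say that $F$ has *bounded curl* if $\operatorname{rot}F<\infty$.

*Definition 2.2.* The *curl* of a locally integrable $F:\mathbb R^n\to\mathbb R^n$ is the distribution $W_F=\frac12(DF-DF^{\mathsf T})$. A skew-symmetric matrix function $W$ (a two-form) is *closed* if $\partial_iW_{jk}+\partial_jW_{ki}+\partial_kW_{ij}=0$ in distributions. Every curl is closed. For $n=2$ we also write $\operatorname{curl}F=\partial_1F_2-\partial_2F_1$, so that $\|W_F\|=\frac12|\operatorname{curl}F|$.

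*Remark 2.3.* A monotone mapping is locally bounded in the interior of its domain [17]. In $\mathbb R^n$ it is continuous almost everywhere [14]. Monotonicity is a local property, since it says that $t\mapsto\langle T(x+te),e\rangle$ is nondecreasing on every line.

*Definition 2.4.* A bifunction $f:X\times X\to\mathbb R$ is *admissible* if $f(x,x)=0$, each $f(x,\cdot)$ is convex and lower semicontinuous, and (1.2) holds for all $x,y,z$ with some $a\le0$, $b>0$, $c\in\mathbb R$. Whenever the limit exists, put

$$I_f(x,y)=\lim_{N\to\infty}\sum_{i=1}^Nf(x_{i-1},x_i),\qquad x_i=x+\tfrac iN(y-x),\tag{2.2}$$

and define the circulation $C_f$ from $I_f$ as in (2.1).

The first lemma only translates our question into one about mappings, and no novelty is claimed for it.

**Lemma 2.5.** (i) *If $f$ is admissible, then $I_f=I_T$ for a strongly monotone $T:X\to X^*$ with bounded curl.*

(ii) *If $T:X\to X^*$ is $\mu$-strongly monotone and $\operatorname{rot}T=\Lambda<\infty$, then $I_T=I_f$ for an admissible $f$ with*

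$$a=-\frac{\Lambda^2}{\mu}-\frac\mu4,\qquad b=\frac\mu8,\qquad c=-\Lambda.\tag{2.3}$$

*Proof.* (i) Each $f(x,\cdot)$ is continuous, so it has a subgradient $Tx$ at $x$. The case $y=x$ of (1.2) says that $f(x,z)+f(z,x)\le-b\|x-z\|^2$. Hence

$$\langle Tx,y-x\rangle\le f(x,y)\le\langle Ty,y-x\rangle-b\|x-y\|^2.\tag{2.4}$$

Thus $T$ is strongly monotone, and the sums in (2.2) lie between Riemann sums for $I_T$.

Put $\kappa=|a|+|c|$. Applying (1.2) repeatedly with $z$ the midpoint gives $f(x,y)\ge I_T(x,y)-2\kappa\|x-y\|^2$. Since $f(x,y)\le-f(y,x)$, we get $|f(x,y)-I_T(x,y)|\le2\kappa\|x-y\|^2$. By (1.2) and antisymmetry, $|C_T|\le7\kappa d^2$ on triangles of diameter $d$.

Now let $0<s=\|z-x\|\le\|y-x\|$. Divide $[y,x]$ and $[y,z]$ into $N=\lceil\|y-x\|/s\rceil$ equal parts. This cuts the triangle into at most $2N$ triangles of diameter at most $2s$. Therefore $\operatorname{rot}T\le112\kappa$.

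(ii) With $a,b,c$ as in (2.3), define

$$f(x,y)=\sup_{w\in X}\big\{I_T(x,w)+\langle Tw,y-w\rangle+a\|w-x\|^2\big\}.\tag{2.5}$$

Write $s=\|w-x\|$ and $t=\|y-w\|$. Since $\langle Tw,y-w\rangle\le I_T(w,y)-\mu t^2/2$, the expression in braces is at most

$$I_T(x,y)+\Lambda st-\frac\mu2t^2+as^2\le I_T(x,y)-\frac\mu4(s^2+t^2).$$

Together with the choice $w=y$, this gives

$$a\|x-y\|^2\le f(x,y)-I_T(x,y)\le-b\|x-y\|^2.\tag{2.6}$$

So $f$ is finite, $f(x,x)=0$, and $I_f=I_T$. Its sections are suprema of continuous affine functions. Finally, (1.2) follows from (2.6) and the definition of $\Lambda$. □

**Lemma 2.6.** *Let $F,G$ be fields on $\mathbb R^n$ and let $U$ be open and convex. Then $W_F=W_G$ in $U$ if and only if $C_F=C_G$ on $U^3$. Moreover, $\operatorname{rot}F=\|W_F\|_{L^\infty}$.*

*Proof.* For smooth fields both claims follow from Stokes' formula

$$C_F(x,x+u,x+v)=2\iint_{s,t\ge0,\ s+t\le1}\langle W_F(x+su+tv)u,v\rangle\,ds\,dt.$$

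In general, $C_{F_\varepsilon}$ is an average of translates of $C_F$. It therefore suffices to show that $I_{F_\varepsilon}\to I_F$ pointwise, which is clear for continuous $F$.

If $F$ is monotone, averaging the monotonicity inequality gives $\liminf_{\varepsilon\to0}\langle F_\varepsilon(x)-F(y),x-y\rangle\ge0$. Hence $\langle F_\varepsilon(x+te),e\rangle\to\langle F(x+te),e\rangle$ at each $t$ where the latter function is continuous. Bounded convergence finishes the proof. □

**Lemma 2.7.** *A uniformly bounded sequence of monotone mappings $T_k:\mathbb R^n\to\mathbb R^n$ has a subsequence converging almost everywhere to a monotone $T$ such that every $T(x)$ is a cluster point of $\{T_k(x)\}$.*

*Proof.* Pass to a subsequence converging on $\mathbb Q^n$, and let $T$ be its pointwise limit along a free ultrafilter. Then $T$ is monotone. Suppose that $T$ is continuous at $x$. Any cluster point $p$ of the subsequence at $x$ satisfies $\langle p-Ty,x-y\rangle\ge0$ for all $y\in\mathbb Q^n$, so $p=Tx$. □

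**Lemma 2.8.** *Let $T_k:\mathbb R^n\to\mathbb R^n$ be monotone, with $W_{T_k}=0$ in $\{|x|<3r_k\}$, where $0\le r_k\to\infty$. Then $\sum_kW_{T_k}$ is the curl of a monotone mapping on $\mathbb R^n$.*

*Proof.* Fix $k$ with $r=r_k>0$, and let $U=\{|x|<3r\}$ and $g=I_{T_k}(0,\cdot)$. By Lemma 2.6,

$$g(y)-g(x)=I_{T_k}(x,y)\ge\langle T_kx,y-x\rangle,\quad\forall x,y\in U.$$

So $g$ is bounded and convex on $U$, and $T_k$ is a selection of $\partial g$ there. Put $\theta(x)=M(|x|-r)_+^2-M'$. Choose $M'$ so that $g+\theta<0$ on $B_r$, and then $M>0$ so that $g+\theta>0$ for $2r\le|x|<3r$.

Let $\tilde T_k=0$ on $\{x\in U:g(x)+\theta(x)<0\}$ and $\tilde T_k=T_k+\nabla\theta$ elsewhere. On $U$ this is a selection of $\partial\max\{g+\theta,0\}$, and outside $B_{2r}$ it equals $T_k+\nabla\theta$. Thus $\tilde T_k$ is monotone, has the same curl as $T_k$, and vanishes on $B_r$. Put $\tilde T_k=T_k$ if $r_k=0$. The locally finite sum $\sum_k\tilde T_k$ is the required mapping. □

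**Lemma 2.9.** *Let $Q,W$ be $n\times n$ matrices, $n\ge2$. Suppose that $Q$ is symmetric, positive semidefinite, and singular, and that $W$ is skew-symmetric. Then*

$$0\le t^2\det(Q+W)\le\|W\|^2\det(Q+W+tI),\quad\forall t>0.\tag{2.7}$$

*Proof.* Choose an orthonormal basis with $Qe_n=0$ and $We_n=we_{n-1}$. Each principal submatrix of $A=Q+W$ has positive semidefinite symmetric part, hence nonnegative determinant. The last column of $A$ is $we_{n-1}$ and its last row is $-we_{n-1}^{\mathsf T}$. So $\det A=w^2\Delta$, where $\Delta$ is the leading principal minor of order $n-2$ (with $\Delta=1$ if $n=2$). Expanding in principal minors gives $\det(A+tI)\ge t^2\Delta$. Since $|w|\le\|W\|$, (2.7) follows. □

## 3. Main results

We begin with smooth data, for which existence is trivial. What is needed is a bound involving only the curl. To get it, we minimize the size of the range and show that a suitable minimizer is degenerate at every point. Lemma 2.9 then bounds its Jacobian in terms of its curl.

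**Theorem 3.1.** *Let $n\ge2$, let $F\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, and let $E$ be a convex body with $0\in\operatorname{int}E$. There exist $\lambda\ge0$ and a monotone $T:\mathbb R^n\to\lambda E$ with $W_T=W_F$ such that the following hold.*

(i) *If $n=2$, then $\lambda^2\operatorname{vol}E\le\frac14\int(\operatorname{curl}F)^2$.*

(ii) *If $E=B_1$, $\operatorname{supp}F\subset B_R$, and $\|W_F\|\le\Lambda$, then $\lambda\le\frac32nR\Lambda$.*

*Proof.* Let $S=\frac12(DF+DF^{\mathsf T})$ and let $h$ be the support function of $E$. Since $F$ has compact support, $I_F$ is bounded.

*Step 1: the least range.* Call a continuous $g:\mathbb R^n\to\mathbb R$ *feasible* if

$$t\mapsto g(x+te)+I_F(x,x+te)\tag{3.1}$$

is convex for all $x,e$. For smooth $g$ this means $D^2g+S\ge0$. Feasibility is local, and it is preserved by maxima and convex combinations. For $\sigma\ge0$, let $\mathcal A_\sigma$ consist of the feasible $g$ with

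$$g(y)-g(x)+I_F(x,y)\le\sigma h(y-x),\quad\forall x,y.\tag{3.2}$$

A feasible $g$ belongs to $\mathcal A_\sigma$ if and only if $g-\sigma h$ is bounded above. Indeed, the difference quotients of the convex function (3.1) do not exceed its slope at $+\infty$.

For large $M$, the function $M\sqrt{1+|x|^2}$ lies in some $\mathcal A_\sigma$. Put $\lambda=\inf\{\sigma:\mathcal A_\sigma\ne\varnothing\}$. By (3.2), the members of $\mathcal A_\sigma$ are equi-Lipschitz for bounded $\sigma$. The Arzelà–Ascoli theorem therefore gives $\mathcal A_\lambda\ne\varnothing$.

Fix $L\ge1+\sup\|S\|$. For $g\in\mathcal A_\lambda$, put $v=g+\frac L2|\cdot|^2$. Then $v-\frac12|\cdot|^2$ is convex. Define

$$\mathbf T(x)=F(x)+\partial v(x)-Lx.$$

If $x^*\in\mathbf T(x)$, the right derivative of (3.1) at $0$ is at least $\langle x^*,e\rangle$. Hence

$$\langle x^*,y-x\rangle\le g(y)-g(x)+I_F(x,y)\le\lambda h(y-x).\tag{3.3}$$

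It follows that $\mathbf T$ is monotone and takes its values in $\lambda E$. Any selection $T$ of $\mathbf T$ equals $F+\nabla g$ almost everywhere, so $W_T=W_F$. It remains to estimate $\lambda$, and we may assume $\lambda>0$.

*Step 2: choice of $g$.* Call $g\in\mathcal A_\lambda$ *strict at $x$* if some quadratic polynomial $q$ satisfies $q(x)=g(x)$, $q\le g$ near $x$, and $D^2q+S(x)>0$. In that case, choose a small $\delta>0$ and then an arbitrarily small $r>0$. On $x+B_r$, replace $g$ by

$$\max\big\{g,\ q+\delta(r^2/2-|\cdot-x|^2)\big\}.\tag{3.4}$$

The resulting function $\tilde g$ belongs to $\mathcal A_\lambda$ and satisfies $\tilde g(x)>g(x)$. Near $x$ it is quadratic with $D^2\tilde g+S>0$.

We claim that there is a point $x_0$ at which no member of $\mathcal A_\lambda$ is strict. Otherwise, by compactness, there are open sets $U_1,\dots,U_N$ covering $\operatorname{supp}F$, functions $g_i\in\mathcal A_\lambda$, and $\delta>0$ such that $g_i$ is smooth on $U_i$ with $D^2g_i+S\ge\delta I$ there. Let $\bar g$ be the average of the $g_i$, and choose $\theta\in(0,1)$ with $\theta\delta/N\ge(1-\theta)\sup\|S\|$. The identity

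$$D^2(\theta\bar g)+S=\theta(D^2\bar g+S)+(1-\theta)S,$$

read distributionally along lines, shows that $\theta\bar g$ is feasible both on $\bigcup U_i$ and off $\operatorname{supp}F$. Thus $\theta\bar g\in\mathcal A_{\theta\lambda}$, contrary to the definition of $\lambda$.

From now on, take

$$g=\sup\{u\in\mathcal A_\lambda:u(x_0)=0\}.\tag{3.5}$$

Then $g\in\mathcal A_\lambda$ and $g(x_0)=0$. This function is nowhere strict: at $x_0$ by the claim, and elsewhere because (3.4) would contradict its maximality.

For a large constant $M$, we have $\lambda h-M<g$ on a neighborhood of $\operatorname{supp}F\cup\{x_0\}$. Since $h$ is convex, $\max\{g,\lambda h-M\}$ is then a competitor in (3.5). Therefore

$$g\ge\lambda h-M.\tag{3.6}$$

*Step 3: the range fills $\lambda E$.* Let $v^*$ be the convex conjugate of $v$, and put

$$\xi=\nabla v^*,\qquad\tau(z)=F(\xi(z))+z-L\xi(z).\tag{3.7}$$

Both mappings are Lipschitz on $\mathbb R^n$. Also $z\in\partial v(\xi(z))$, so $\tau(z)\in\mathbf T(\xi(z))$. In particular, $\tau(z)$ and $z-L\xi(z)$ are bounded.

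Let $p\in\operatorname{int}(\lambda E)$. By (3.3) with $y=0$ and by (3.6),

$$\langle\tau(z)-p,z\rangle\ge L\big(\lambda h(\xi(z))-\langle p,\xi(z)\rangle\big)-O(1)\longrightarrow+\infty\quad(|z|\to\infty).$$

Brouwer's theorem yields $z$ with $\tau(z)=p$. By the area formula [18],

$$\lambda^n\operatorname{vol}E\le\int_{\mathbb R^n}|\det D\tau|\,dz.\tag{3.8}$$

*Step 4: a pointwise bound.* Let $\xi$ be differentiable at $z$, as it is almost everywhere. Write

$$x=\xi(z),\qquad P=D\xi(z),\qquad H=LI-S(x),\qquad W=W_F(x).$$

Then $P$ is symmetric, $P\ge0$, $H>0$, and $D\tau(z)=I-HP+WP$.

Monotonicity of $\mathbf T$ gives $\langle D\tau(z)k,Pk\rangle\ge0$ for all $k$, that is, $PHP\le P$. So the eigenvalues of $H^{1/2}PH^{1/2}$ lie in $[0,1]$, and $P\le H^{-1}$.

The matrix $H^{-1}-P$ is singular. If not, choose a symmetric $P'$ with $P<P'<H^{-1}$. For small $k$,

$$v^*(z+k)\le v^*(z)+\langle x,k\rangle+\tfrac12\langle P'k,k\rangle.$$

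Insert this, with $k=(P')^{-1}y$, into $v(x+y)\ge\langle z+k,x+y\rangle-v^*(z+k)$. For small $y$ we obtain

$$v(x+y)\ge v(x)+\langle z,y\rangle+\tfrac12\langle(P')^{-1}y,y\rangle.$$

Since $(P')^{-1}-LI+S(x)=(P')^{-1}-H>0$, this makes $g$ strict at $x$, a contradiction.

Suppose first that $P$ is invertible. Then $Q=P^{-1}-H$ is positive semidefinite and singular, and $D\tau+tP=(Q+W+tI)P$. Lemma 2.9 gives

$$0\le t^2\det D\tau(z)\le\|W_F(\xi(z))\|^2\det\big(D\tau(z)+tD\xi(z)\big),\quad\forall t>0.\tag{3.9}$$

If $P$ is singular, apply the same matrix computation to $P_s=(1-s)P+sH^{-1}$ with $0<s<1$. This matrix is positive definite, and $H^{-1}-P_s=(1-s)(H^{-1}-P)$ is positive semidefinite and singular. Letting $s\to0$ proves (3.9) again.

*Step 5: integration.* For $n=2$, divide (3.9) by $t^2$ and let $t\to\infty$. By (3.8) and the area formula,

$$\lambda^2\operatorname{vol}E\le\int\|W_F(\xi(z))\|^2\det D\xi(z)\,dz=\int\|W_F(x)\|^2\,dx,$$

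because $\xi^{-1}(x)=\partial v(x)$ is a single point for almost every $x$. This proves (i).

For (ii), note that $\tau+t\xi$ is injective for $t>0$. Indeed, if it agrees at two points, then so does $\xi$ by monotonicity, then so does $\tau$, and the points coincide by (3.7). It maps $\xi^{-1}(B_R)$ into $B_{\lambda+tR}$. Off $\xi^{-1}(B_R)$, (3.9) shows that $\det D\tau=0$ almost everywhere. Thus (3.8), (3.9), and the area formula give

$$t^2\lambda^n\le\Lambda^2(\lambda+tR)^n.$$

Taking $t=2\lambda/(nR)$ yields $t^2\le\Lambda^2(1+2/n)^n\le9\Lambda^2$, which is (ii). □

**Theorem 3.2.** *Let $n\ge2$. Every closed two-form $W\in L^\infty_{\rm loc}(\mathbb R^n)$ is the curl of a monotone mapping $T:\mathbb R^n\to\mathbb R^n$. If, in addition, $\|W\|\le\Lambda$ and $W=W_F$ for a bounded measurable $F$ vanishing outside $B_R$, then one can achieve*

$$\sup|T|\le\tfrac32nR\Lambda.\tag{3.10}$$

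*Proof.* For the second assertion, apply Theorem 3.1(ii) to $F_\varepsilon$ and let $\varepsilon\to0$ by Lemma 2.7.

For the first, Poincaré's formula shows that $x\mapsto2\int_0^1tW_\varepsilon(tx)x\,dt$ has curl $W_\varepsilon$. These mappings are locally bounded, uniformly for $\varepsilon\le1$. A local weak-star limit $F\in L^\infty_{\rm loc}$ therefore satisfies $W_F=W$.

Let $\{\chi_k\}\subset C_c^\infty$ be a locally finite partition of unity. Each $\chi_kF$ is bounded and compactly supported, and its curl is bounded. By the second assertion, that curl is the curl of a monotone $T_k$. Lemma 2.8 completes the proof. □

**Theorem 3.3.** *Let $E\subset\mathbb R^2$ be a convex body and let $\omega$ be a distribution on $\mathbb R^2$. There is a monotone $T:\mathbb R^2\to E$ with $\operatorname{curl}T=\omega$ if and only if $\omega\in L^2(\mathbb R^2)$ and*

$$\int\omega^2\le4\operatorname{vol}E.\tag{3.11}$$

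*The curls of monotone mappings $\mathbb R^2\to\mathbb R^2$ are exactly the elements of $L^2_{\rm loc}$.*

*Proof.* Suppose that $T$ exists. Then $T_\varepsilon$ is smooth and monotone with values in $E$. For $t>0$, the mapping $x\mapsto T_\varepsilon(x)+tx$ is injective. Its Jacobian equals $\omega_\varepsilon^2/4$ plus the determinant of the symmetric part of its derivative, and the latter is positive. Hence

$$\frac14\int_{B_R}\omega_\varepsilon^2\le\operatorname{vol}(E+B_{tR}).$$

Letting $t\to0$, $R\to\infty$, and $\varepsilon\to0$ in turn gives $\omega\in L^2$ and (3.11). For an arbitrary monotone $T$, fix $R$ and take for $E$ a disc containing $T(B_{R+1})$. The same estimate gives $\operatorname{curl}T\in L^2_{\rm loc}$.

Conversely, assume (3.11). After a translation, $0\in\operatorname{int}E$. Curls of $C_c^\infty$ fields are dense in $L^2(\mathbb R^2)$, since a function orthogonal to all of them is constant and hence zero. Choose such fields $F_k$ with $\operatorname{curl}F_k\to\omega$ in $L^2$ and $\|\operatorname{curl}F_k\|_2\le\|\omega\|_2$. Theorem 3.1(i) gives monotone $T_k:\mathbb R^2\to E$ with these curls, and Lemma 2.7 gives $T$.

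Finally, for $\omega\in L^2_{\rm loc}$, apply this to the restriction of $\omega$ to each annulus $\{k\le|x|<k+1\}$, with $E$ large enough, and use Lemma 2.8. □

**Theorem 3.4.** *Let $n\ge2$ and $1\le p\le\infty$. Every closed two-form in $L^p_{\rm loc}(\mathbb R^n)$ is the curl of a monotone mapping on $\mathbb R^n$ if and only if either $p=\infty$, or $n=2$ and $p\ge2$.*

*Proof.* In the plane every two-form is closed. By Theorems 3.2 and 3.3, only the case $n\ge3$, $p<\infty$ remains. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and put

$$F(x)=\sum_{k\ge1}2^{-k}\chi(2^kx_3)\sin(2^kx_1)\,e_2.\tag{3.12}$$

This field is continuous. The derivative of its $k$th term is bounded independently of $k$ and is supported in $\{|x_3|\le2^{-k}\}$. Thus $W_F\in L^p_{\rm loc}$ for every finite $p$.

Suppose that $W_T=W_F$ with $T$ monotone. By Lemma 2.6, $C_T=C_F$. Restrict $T$ to the plane spanned by $e_1,e_2$ and keep its first two components. This planar mapping is monotone, and by Lemma 2.6 again its curl is $\sum_k\cos(2^kx_1)$. By Parseval's identity, this periodic distribution is not in $L^2_{\rm loc}$, contrary to Theorem 3.3. □

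We can now answer the question of Section 1.

**Theorem 3.5.** *For a real Banach space $X$, the following are equivalent.*

(i) *$X$ is finite-dimensional.*

(ii) *For every continuous $F:X\to X^*$ with bounded curl, there is an admissible bifunction $f$ with $C_f=C_F$.*

(iii) *For every such $F$, there is a monotone $T:U\to X^*$ on some ball $U$ about $0$ with $C_T=C_F$ on $U^3$.*

*Under (i), the constants of $f$ may be taken as in (2.3), with $\Lambda=\operatorname{rot}F$ and any $\mu>0$.*

*Proof.* Assume (i), and identify $X$ with $\mathbb R^n$. If $n\le1$, all circulations vanish and we take $T=0$. Otherwise Lemma 2.6 and Theorem 3.2 give a monotone $T$ with $C_T=C_F$. Adding the gradient of a large positive definite quadratic form makes $T$ $\mu$-strongly monotone without changing $C_T$. Lemma 2.5(ii) then gives (ii) with the stated constants. Lemma 2.5(i) shows that (ii) implies (iii).

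Now let $\dim X=\infty$. We show that (iii) fails. For a martingale $M=(M_0,\dots,M_N)$ on a finite probability space, put

$$\ell_M(F)=\mathbb E\sum_{k=1}^NC_F(M_0,M_{k-1},M_k)=\mathbb E\Big[\sum_{k=1}^NI_F(M_{k-1},M_k)+I_F(M_N,M_0)\Big].\tag{3.13}$$

If $T$ is monotone, then $I_T(M_{k-1},M_k)\ge\langle TM_{k-1},M_k-M_{k-1}\rangle$, and the right side has mean zero. Hence

$$\ell_M(T)\ge\mathbb E\,I_T(M_N,M_0).\tag{3.14}$$

We first work in $\mathbb R^N$. Let $J_{jk}=1/(k-j)$ for $j\ne k$, and $J_{jj}=0$. This matrix is skew-symmetric, and $\|J\|\le\pi$ by Hilbert's inequality. Put

$$\phi(t)=\sqrt{t^2+\frac9{16N}}-\frac3{4\sqrt N},\qquad G(x)=(\phi(x_j))_{j\le N},\qquad\Phi(x)=DG(x)\,J\,G(x).$$

The function $\phi$ is even, $|\phi'|\le1$, $\phi(0)=0$, and $\phi(N^{-1/2})=\frac12N^{-1/2}$. The matrix $D\Phi$ is the sum of a diagonal matrix and $DG\,J\,DG$. Therefore $\operatorname{rot}\Phi\le\pi$, and also $|\Phi(x)|\le\pi|x|$.

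Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, and put $m_k=N^{-1/2}(\epsilon_1,\dots,\epsilon_k,0,\dots,0)$. Since $\langle\Phi,dx\rangle=\langle JG,dG\rangle$,

$$I_\Phi(m_{k-1},m_k)=-\frac1{4N}\sum_{j<k}\frac1{k-j}.$$

On $[m_N,m_0]$, the vector $G$ is a multiple of $(1,\dots,1)$, so $I_\Phi(m_N,m_0)=0$. Summing over $k$ gives

$$\ell_m(\Phi)=-\frac{s_N}4,\qquad s_N=\sum_{j=2}^N\frac1j.\tag{3.15}$$

By Dvoretzky's theorem [19], $X^*$ contains $x_1^*,\dots,x_N^*$ with $|\alpha|\le\|\sum\alpha_jx_j^*\|\le2|\alpha|$ for all $\alpha\in\mathbb R^N$. The operator $ux=(\langle x_j^*,x\rangle)_j$ then has norm at most $2$, and every unit vector has a preimage of norm at most $2$. Let $Z(\epsilon)$ be such a preimage of $m_N$, and set

$$M^N_k=\mathbb E[Z\mid\epsilon_1,\dots,\epsilon_k],\qquad F_N=u^*\circ\Phi\circ u.$$

Then $\|M_k^N\|\le2$ and $uM_k^N=m_k$. Hence $\ell_{M^N}(F_N)=-s_N/4$.

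Let $Y$ be the Banach space of continuous $F:X\to X^*$ for which the norm

$$\|F\|_Y=\sup_{x\ne0}\frac{\|F(x)\|}{\|x\|}+\operatorname{rot}F$$

is finite. For $r>0$, the functional $\ell_{rM^N}$ is bounded and linear on $Y$. It takes the value $-r^2s_N/4$ at $rF_N(\cdot/r)$, whose norm is at most $8\pi$. So for each fixed $r$, the norms of these functionals are unbounded in $N$.

By the Banach–Steinhaus and Baire theorems, some $F\in Y$ satisfies $\sup_N|\ell_{M^N/j}(F)|=\infty$ for every $j\in\mathbb N$. Replacing $F$ by $-F$ if necessary, we have

$$\inf_N\ell_{M^N/j}(F)=-\infty\quad\text{for infinitely many }j.\tag{3.16}$$

A mapping $T$ as in (iii) would be bounded near $0$. For every large $j$, (3.13) and (3.14) would then bound $\ell_{M^N/j}(F)=\ell_{M^N/j}(T)$ from below, uniformly in $N$. This contradicts (3.16). □

*Remark 3.6.* These theorems compare with earlier work as follows.

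(i) By [7, 8], the mapping in Theorem 3.2 cannot in general be locally Lipschitz. Thus the two-sided bound on the derivative fails for bounded data, while the one-sided bound $DT+DT^{\mathsf T}\ge0$ can always be achieved.

(ii) For a disc $E$, Theorem 3.3 solves $\operatorname{curl}T=\omega$ with $T$ monotone and $\sup|T|\le\|\omega\|_2/(2\sqrt\pi)$. This constant is optimal even without monotonicity, as Stokes' theorem shows when $\omega$ is the indicator of a disc. So the bounded solutions of [11] can be chosen monotone with no loss in the best constant. We do not obtain the continuity and Sobolev regularity proved there.

(iii) By Theorem 3.2 and Lemmas 2.5 and 2.6, every $\omega\in L^\infty(\mathbb R^2)$ is the curl of an admissible bifunction. In cases (2) and (3) of Section 1, with Lipschitz $F$ and $\gamma$, the curl is $\sum_{i=1}^2\det D(F_i,\gamma_i)$. By [10, Theorem 1.4], some bounded function on the unit square is not a finite sum of Jacobians of Lipschitz mappings. Hence those cases do not produce all the curls that (1.2) allows.

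*Remark 3.7.* The factor $\frac32n$ in (3.10) cannot be replaced by $o(\log n)$. Take $N=n$ and $F(x)=\min\{1,(2-|x|)_+\}\Phi(x)$, for which $R=2$ and $\|W_F\|\le2\pi$. By (3.14) and (3.15), every monotone $T$ with the same curl has $\sup|T|\ge s_n/4$. We have not determined the true order of growth between $\log n$ and $n$.
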